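# Warm stereotypes at a tipping point: the evolution of group reciprocity with a finite repertoire of responses

Claude

*Autonomous unpublished manuscript*

*People who are judged only as members of a large group are hard to hold to account, so coarse stereotypes are expected to turn hostile. We solve a model of cultural evolution in which this need not happen. People draw on a finite repertoire of responses, relations between groups are long, and innovation and borrowing between groups are rare. With many large groups, evolution then selects the most cooperative response that never returns more help than it receives. The resulting stereotypes can be very warm. When they are, they are also pessimistic, and one defector or one bad round is enough to end cooperation.*

**Under group reciprocity, people help a stranger according to how the stranger's group has treated them. We determine the long-run outcome of imitation when responses may be nonlinear and errors occur at a fixed rate. Each response has a shape, drawn from a finite generic repertoire that includes defection, and a level of generosity, which mutates separately in small steps. We assume rare mutation, rare imitation between groups, and many groups of size $n$. Relations open with goodwill and last $T$ rounds on average, where $T\gg n$ and $\log T\ll\sqrt n$. We prove that, as $n$ grows, the long-run rate of cooperation converges to the largest fixed point of any available pessimistic rule, meaning a rule that never returns more help than it receives. The limit is the same for every benefit–cost ratio above one. It equals the error rate for linear rules, but one suitable sigmoid shape brings it arbitrarily close to the maximum. Whenever the limit exceeds the error rate, the selected rule has negative judgement bias and is tuned to a tipping point. The horizon condition is sharp in order: if $n$ exceeds a constant multiple of $T$, defection is selected in every repertoire.**

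## Introduction

A person who stereotypes answers the behavior of one stranger by changing how she treats a whole category. The consequences of each act are then spread over many people, while its cost stays with the actor. Stewart and Raihani [1] asked what cultural evolution makes of this situation. They studied responses that are linear in a group's average behavior, and found that stereotypes cool as groups grow, that warm stereotypes are often pessimistic, and that shocks can turn them hostile. Their long-run predictions rest on a two-state approximation with a numerically fitted constant. It has remained unclear whether coarseness itself causes hostility, and whether pessimism and fragility are accidents of the linear family.

Related work does not settle these questions. Reciprocity has difficulty evolving in sizable groups [2], although it fares better in finite populations [3] and with graded responses [4]. These studies examine contests among a few specified strategies. Cooperation among anonymous players can be an equilibrium [5,6], and it can be destroyed by uncertainty about the number of committed defectors [7], but equilibrium results do not say what imitation selects. Models of group reputation [8–10] concern indirect reciprocity under given norms of assessment.

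In this paper we derive an exact limit for the long-run warmth of coarse stereotypes. Any finite generic collection of smooth, increasing response shapes may compete with defection, while generosity evolves gradually. We work with many groups, rare mutation and rare out-group imitation. Relations begin with goodwill and are long compared with group size, though not exponentially long.

We show that evolution then solves a simple problem: maximize cooperation, subject to never giving back more than is received. Among linear rules with errors, only defection meets this constraint, and so coarse stereotypes are cold. A sigmoid rule can meet it while sustaining nearly full cooperation.

We then show that, in the same setting, the other two findings of [1] have counterparts that follow from this principle. A rule that meets the constraint has negative judgement bias. If it also sustains cooperation, its graph must touch the diagonal without crossing it, and so an arbitrarily small temporary shock has lasting effects.

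## Results

**Relations between groups:** There are $G$ groups of $n$ players, and every two groups play a separate repeated donation game. In each round $t=0,1,\dots$ every player makes $n$ requests for help. Each request goes to an independently and uniformly drawn member of the other group. Granting it costs the donor $C$ and gives the recipient $B$, where $B>C>0$. The game continues after each round with probability $\delta=1-1/T$.

A player cannot tell members of the other group apart. She remembers only the fraction $x$ of her own requests that were granted in the previous round. In round 0 she acts as if $x=1$, so relations open with goodwill.

For a random sequence $z_t$, write
$$\langle z\rangle=(1-\delta)\sum_{t\ge0}\delta^t\,\mathbb E z_t .$$
A player who helps with probability $p_t$, facing a group whose mean probability of helping is $y_t$, earns $B\langle y\rangle-C\langle p\rangle$. Her overall payoff is the average over her $G-1$ games.

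**Response rules:** A *shape* is a nondecreasing, twice continuously differentiable function $h:[0,1]\to[0,1]$. A player with shape $h$ and *generosity* $b\in[0,1]$ intends to grant each request with probability $b\,h(x)$. Each action is reversed by error with a fixed probability $\varepsilon\in(0,\tfrac12)$. She therefore grants requests independently with probability
$$F_{h,b}(x)=\varepsilon+(1-2\varepsilon)\,b\,h(x).\tag{1}$$
We call this function her *rule*. The rule $D\equiv\varepsilon$ is unconditional defection. We write $X_F$ for the rate of cooperation $\langle y\rangle$ when everyone uses $F$.

A shape is *lenient* if $h(\varepsilon)>0$, and *strict* if $h$ vanishes on a neighborhood of $[0,\varepsilon]$. Thus a strict player withholds help when the help she receives is near the level produced by errors alone. A *repertoire* $\mathcal H$ is a finite set of shapes, each strict or lenient, that contains the zero shape and does not depend on $n$. The nonzero increasing linear responses $r+sx$ of [1] have lenient shapes.

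**Cultural evolution:** Players imitate by pairwise comparison [11]. A role model whose payoff is higher by $\Delta$ is copied with probability $1/(1+e^{-\sigma\Delta})$, where $\sigma>0$. Role models are usually drawn uniformly from a player's own group, and occasionally from the other groups.

Generosity takes values in $\{0,n^{-2},2n^{-2},\dots,1\}$. A mutation either moves generosity by one step or replaces the shape by another member of $\mathcal H$. Each such mutation has a positive probability that does not depend on $G$.

We use the standard separation of timescales [12,13]. Each group becomes uniform before the next out-group imitation, and the population becomes uniform before the next mutation. Evolution is then an irreducible Markov chain on the pairs $(h,b)$, with transition probabilities given by mutation probabilities times fixation probabilities. We refer to a pair by its rule when no confusion can arise. If $\pi$ is the stationary distribution, the long-run rate of cooperation is
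$$\Pi_{n,G}=\sum_{h,b}\pi(h,b)\,X_{F_{h,b}} .$$
Stereotype warmth, in the sense of [1], is $2\Pi_{n,G}-1$.

**The warmth of coarse stereotypes:** Call a rule *pessimistic* if $F(x)\le x$ for all $x\in[\varepsilon,1]$. Define
$$x_*=\max\big\{x:\ F_{h,b}(x)=x\text{ for some pessimistic }F_{h,b}\text{ with }h\in\mathcal H,\ b\in[0,1]\big\}.\tag{2}$$
The maximum exists by compactness, and $x_*\ge\varepsilon$ because $D$ is pessimistic. We call the repertoire *generic* if $x_*=\varepsilon$, or if $x_*>\varepsilon$ and the following two conditions hold. They exclude ties and degenerate tangencies.

- **(A1)** Exactly one pair $(h_*,b_*)$ attains the maximum, and $b_*<1$. Its rule $F_*$ has no fixed points other than $\varepsilon$ and $x_*$, and $F_*''(x_*)<0$.
- **(A2)** For every other shape $h$, the rule $F_{h,b_*}$ does not fix $x_*$. If this rule is pessimistic, then $\varepsilon$ is its only fixed point.

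**Theorem 1.** *Fix $B>C>0$, $\varepsilon\in(0,\frac12)$, $\sigma>0$ and a generic repertoire. Let $T=T_n$ satisfy*
$$T/n\to\infty,\qquad \log T=o(\sqrt n).\tag{3}$$
*Then*
$$\lim_{n\to\infty}\ \limsup_{G\to\infty}\ \big|\Pi_{n,G}-x_*\big|=0 .$$
*If $x_*>\varepsilon$, there are sets of states $\mathcal E_n$ such that, for every large $n$, $\pi(\mathcal E_n)\to1$ as $G\to\infty$. Uniformly over $\mathcal E_n$, the shape is $h_*$, the generosity is $b_*+O(1/n)$, and the rate of cooperation is $x_*+o(1)$.*

The limiting warmth is therefore $2x_*-1$. It does not depend on $B/C$, on the strength of selection or on the mutation probabilities. Enlarging one generic repertoire to another cannot lower it.

If all nonzero shapes are linear, then $x_*=\varepsilon$, in agreement with the conclusion of [1]. Now add the sigmoid
$$h(x)=6s^5-15s^4+10s^3,\qquad s=\frac{x-x_1}{x_2-x_1}\ \text{ clipped to }[0,1],$$
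where $\varepsilon<x_1<x_2<1-\varepsilon$. The rule $F_{h,1}$ lies above the diagonal at $x_2$, so the most generous pessimistic rule of this shape has a fixed point above $x_1$. This tangency is unique and nondegenerate, because $h$ is first convex and then has negative second derivative until it levels off. The repertoire is generic unless a linear shape happens to equal $h$ at that point. Since $x_1$ can be arbitrarily close to $1-\varepsilon$, one extra shape can bring cooperation arbitrarily close to the maximum that errors allow.

The mechanism is as follows. Members of a group all receive the same expected benefit, so imitation within it favors whoever gives less. A rule that exceeds the diagonal keeps helping when a sizable share of its group defects, and so it is displaced. Selection between groups favors cooperation, but in a large group it can balance this pressure only where a single player matters.

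A single player moves the group's average response by about $1/n$. Near a tangency, a margin above the diagonal much larger than $(\log T/n^2)^{2/3}$ protects cooperation from errors, and an equal shortfall ends it. Under (3) this margin can be far smaller than $1/n$. Every player is then pivotal, however large the group.

**Judgement bias and shocks:** Following [1], the judgement bias of a player is
$$J=\frac4{n+1}\sum_{k=0}^n\Big(b\,h(k/n)-\frac kn\Big).$$

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $x_*>\varepsilon$. Let two groups use a rule from $\mathcal E_n$. As $n\to\infty$, the following hold.*

*(a) Judgement bias converges to a strictly negative limit.*

*(b) No single player can gain more than $o(1)$ by deviating, even if her probability of helping in each round may depend arbitrarily on the entire past.*

*(c) If one player is replaced by an unconditional defector, the rate of cooperation of both groups tends to $\varepsilon$.*

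*(d) For every $\theta\in(0,1)$ there is a number $t_\theta$, independent of $n$, with the following property. Suppose that in one round $t_0\in[t_\theta,T]$ the probability that a request is granted is multiplied by $1-\theta$. Then, with probability tending to one, both groups help with mean probability at most $\varepsilon+\theta$ in every round from $t_0+t_\theta$ to $T^2$.*

The shock in (d) differs from the lasting fall in $B/C$ studied in [1]. It leaves both incentives and rules unchanged, yet the hostility outlasts the expected length of the relation.

**Short relations:** The horizon has to grow at least in proportion to group size.

**Theorem 3.** *For any repertoire, and any $n$ and $T$ with $n-1>(B/C-1)\,T$, the stationary probability of unconditional defection tends to one as $G\to\infty$. In particular $\Pi_{n,G}\to\varepsilon$.*

## Discussion

In this model, coarseness alone does not make stereotypes cold. It forces them to be pessimistic, and how much warmth is compatible with pessimism depends on the responses that people have available. Pessimism protects cooperators from free-riders in their own group. Fragility follows, because selection removes almost all generosity beyond what is needed to keep the relation alive.

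Several ingredients have precedents. The inequality that protects pessimists is of the kind introduced by Press and Dyson [14], and it makes them approximate *rivals* in the sense of [15]. Murase and Baek [16] found in simulations of pairwise games that group structure favors rivals that cooperate with themselves. This is the closest antecedent we know of the principle in Eq. 2.

Thresholds are known to make contributors to a public good pivotal [17], and sigmoid responses are known to produce tipping [18]. Here the payoffs contain no threshold, and the tipping point is itself selected. Elliott, Golub and Leduc [19] showed that private investment can hold a supply network at a precipice. Realpe-Gómez and colleagues [20] fitted a learning model to experiments on cooperation and found human groups close to criticality.

Our assumptions differ from those of [1] in several ways. The horizon is finite, errors do not vanish, generosity mutates locally, and we use fixation probabilities in place of a rare-mutant criterion. We do not treat infinitely repeated games or social circles. The number of groups is sent to infinity first, and we give no rate of convergence. Rare mutation matters because it keeps groups uniform, as Theorem 2(c) and the results of [7] make clear.

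The finite repertoire also matters. If shapes could be adjusted continuously, a lenient mutant could pass through the point $(x_*,x_*)$, in violation of (A2). Such a mutant might open a route to defection, and our results do not cover that case.

## Methods

Here we prove Theorems 1–3. We first reduce evolution to a system of barriers between rules, and then analyse a single relation between two large groups. Finally we compare the barrier to leaving the tipping point with the barrier to returning, in the spirit of Ellison's radius–coradius argument [21].

We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. The letters $c$ and $K$ denote positive constants that do not depend on $n$ and may change between uses. Asymptotic statements in $n$ assume (3). To prove that an estimate is uniform over rules, it suffices to prove it along subsequences on which shapes are constant and generosities converge. We do this without further comment.

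Fix $v\in(\varepsilon,1)$ such that every strict shape vanishes on a neighborhood of $[0,v]$.

**Fixation probabilities:** Let $R$ be a resident rule and $M$ a mutant. Let $u(M,R)$ be the payoff to a member of an all-$M$ group that faces an all-$R$ group. Now consider a group with $k$ mutants and $n-k$ residents that faces an all-$S$ group. Let $g_k^S$ be the payoff of a mutant minus that of a resident in this group, and put $\Gamma^S=\sum_{k=1}^{n-1}g_k^S$. Define
$$\ell_0(R,M)=u(M,R)-u(R,R)+\Gamma^R,\qquad \ell_1(R,M)=u(M,M)-u(R,M)+\Gamma^M .$$
Set $A(R,M)=(\ell_0+\ell_1)/2$, and define the *barrier*
$$\kappa(R,M)=\max_{0\le f\le1}\Big\{-\int_0^f\big[(1-s)\ell_0+s\ell_1\big]\,ds\Big\}.$$
Directly from the definitions,
$$\ell_0(M,R)=-\ell_1(R,M),\qquad \kappa(R,M)-\kappa(M,R)=-A(R,M),\qquad -A\le\kappa\le\frac{\ell_0^-+\ell_1^-}2 .\tag{4}$$

**Lemma 1.** *For fixed $n$ and $T$, a single $M$-mutant fixes in an $R$-population with probability $\exp\{-\sigma G\,\kappa(R,M)+O(\log G)\}$.*

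*Proof.* Suppose that $j$ of the other groups use $M$ and the rest use $R$, and put $f_j=j/(G-1)$. Let $\rho_j^+$ be the probability that one $M$-player takes over a focal $R$-group. Let $\rho_j^-$ be the probability that one $R$-player takes over a focal $M$-group. Both are bounded below uniformly in $j$ and $G$. The birth–death formula gives
$$\rho_j^+/\rho_j^-=\exp\{\sigma[(1-f_j)\Gamma^R+f_j\Gamma^M]\}.$$
When $j$ groups in total use $M$, their payoff advantage over the other groups is
$$\Delta_j=(1-f_j)[u(M,R)-u(R,R)]+f_j[u(M,M)-u(R,M)]+O(1/G).$$
The number of $M$-groups is itself a birth–death chain. Its ratio of downward to upward rates is $\gamma_j=e^{-\sigma\Delta_j}\rho_{j-1}^-/\rho_j^+$, so
$$\gamma_1\cdots\gamma_i=\frac{\rho_0^-}{\rho_i^-}\prod_{j=1}^i e^{-\sigma\Delta_j}\frac{\rho_j^-}{\rho_j^+}=\exp\Big\{-\sigma G\int_0^{i/G}[(1-s)\ell_0+s\ell_1]\,ds+O(1)\Big\}.$$
The fixation probability is $\rho_0^+\big/\sum_{i=0}^{G-1}\gamma_1\cdots\gamma_i$, and the claim follows. ∎

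Stationary flows into and out of a set are equal. Lemma 1 therefore gives a *cut principle*. Suppose that every state of a set $\mathcal L$ has a mutation out of $\mathcal L$ with zero barrier, and that every mutation into $\mathcal L$ has a positive barrier. Then $\pi(\mathcal L)\to0$ as $G\to\infty$.

Any rule $S\ne D$ can mutate to $D$ by taking the zero shape. Defectors never help more than their group-mates, so every $g_k$ is nonnegative for this mutation. Also $u(D,S)\ge(B-C)\varepsilon\ge u(S,D)$. Hence
$$\ell_1(S,D)\ge0,\qquad \ell_0(S,D)\ge\Gamma^S-(B-C)(X_S-\varepsilon),\qquad \kappa(S,D)\le\tfrac12(B-C)(X_S-\varepsilon).\tag{5}$$

*Proof of Theorem 3.* Let $S\ne D$, so that $S(1)>\varepsilon$. Round 0 alone gives $\Gamma^S\ge C(n-1)(S(1)-\varepsilon)/T$. Since $X_S\le S(1)$, the hypothesis and (5) give $\ell_0(S,D)>0$. Thus $\kappa(S,D)=0$ and $\kappa(D,S)>0$. Apply the cut principle to the states whose rule is not $D$. ∎

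**Dynamics of a single relation:** For a function $F$ on $[0,1]$, let $\hat F(x)=\mathbb E F(\mathrm{Bin}(n,x)/n)$ be its Bernstein polynomial. We use the following standard facts [22]. If $F$ is nondecreasing, so is $\hat F$. If $F$ is $C^2$, then $\hat F\to F$ in $C^2$ and $\|\hat F-F\|_\infty\le\|F''\|_\infty/(8n)$. The first two derivatives of $\hat F$ are bounded in supremum norm by those of $F$.

Let $P$ and $Q$ be the average rules of the first and second group, and let $a_t$ and $y_t$ be their mean probabilities of helping. These means lie in $[\varepsilon,1-\varepsilon]$ and satisfy
$$a_{t+1}=\hat P(y_t)+\xi_{t+1},\qquad y_{t+1}=\hat Q(a_t)+\xi'_{t+1}.$$
Let $\Lambda\ge1$ bound the slopes of all rules. Given the past, each noise term has mean zero. It is a function of $n^2$ independent requests, each of which changes it by at most $\Lambda/n^2$. The bounded differences inequality [23] gives, for every real $\lambda$,
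$$\mathbb E[e^{\lambda\xi}\mid\text{past}]\le\exp\{\lambda^2\Lambda^2/(8n^2)\}.\tag{6}$$

Put $U=\hat Q\circ\hat P$ and write $y_{t+2}=U(y_t)+\zeta$. By (6) and Taylor's theorem, conditionally on the process up to the start of round $t$,
$$|\mathbb E\zeta|\le K/n^2,\qquad \mathbb E\zeta^2\le K/n^2,\qquad \mathbb P(|\zeta|>\theta)\le4e^{-cn^2\theta^2}.\tag{7}$$

The process is *monotone*: raising any player's rule pointwise cannot lower $\langle a\rangle$ or $\langle y\rangle$. To see this, attach a uniform random variable to each request, grant the request when this variable is below the other group's mean, and use induction on $t$.

A member of the first group with rule $F$ helps at the rate
$$F[y]:=(1-\delta)F(1)+\delta\langle\hat F(y)\rangle .$$
This differs from $\langle\hat F(y)\rangle$ by at most $1/T$. We always take the mixed group to be the first, so that $g_k^S=C(R[y]-M[y])$. Put $m(R)=\max_{x\in[\varepsilon,1]}(\hat R(x)-x)\ge0$. Then
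$$R[y]\le\langle y\rangle+m(R)+1/T.\tag{8}$$

**Lemma 2.** *Suppose that a fraction $f$ of the first group behaves arbitrarily and helps at average rate $x'$, while everyone else uses $R$. Then $f\,(R[y]-x')\le2m(R)+2/T$.*

*Proof.* We have $\langle y\rangle=R[a]$ and $\langle a\rangle=R[y]-f(R[y]-x')$. Apply (8) to both groups. ∎

**Lemma 3.** *Suppose that the average rules converge uniformly to $P_*$ and $Q_*$. For every continuous $\psi$,*
$$\limsup_{n\to\infty}\ \langle\psi(y)\rangle\le\max\{\psi(x):Q_*(P_*(x))=x\}.$$
*If $Q_*(P_*(w))>w$, the maximum may be restricted to $x\ge w$.*

*Proof.* Put $U_*=Q_*\circ P_*$. Let $\omega$ be a weak subsequential limit of the probability measures $\psi\mapsto\langle\psi(y)\rangle$. By (7), $y_{t+2}-U_*(y_t)\to0$ in probability, uniformly in $t$. A shift by two rounds changes a bounded discounted average by $O(1/T)$. So $\omega$ is invariant under $U_*$.

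Every orbit of the nondecreasing map $U_*$ converges. Therefore $\int|U_*(x)-x|\,d\omega=\int|U_*^{j+1}-U_*^j|\,d\omega\to0$ as $j\to\infty$, and $\omega$ is carried by the fixed points.

Now let $U_*(w)>w$. Both $Q_*(1)$ and $Q_*(P_*(1))$ are at least $U_*(w)$. For large $n$, the events $y_0\ge w$ and $y_1\ge w$, and each implication $y_t\ge w\Rightarrow y_{t+2}\ge w$, thus fail with probability at most $Ke^{-cn^2}$. Hence $\langle\mathbf 1\{y<w\}\rangle\le KTe^{-cn^2}\to0$. ∎

**Selection for pessimism:** The next lemma shows that a rule which exceeds the diagonal is at a disadvantage of order $n$.

**Lemma 4.** *Let $R\to R_*$ and $M\to M_*$, where $R_*$ is pessimistic and $M_*$ is not. Suppose that $R_*$ and $M_*$ have no common fixed point in $(\varepsilon,1]$. Then $\ell_0(R,M)\le o(n)$, and $\ell_1(R,M)\le-cn$ for large $n$.*

*Proof.* The payoffs $u$ and the differences $g_k$ are bounded. Fix $f\in(0,1)$ and let $k=\lceil fn\rceil$. Since $m(R)\to0$, Lemma 2 gives $\limsup g_k^R\le0$. The reverse Fatou lemma, applied to the integral over $f$, yields $\Gamma^R\le o(n)$.

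Against an all-$M$ group, the limiting average rules are $P_*=(1-f)R_*+fM_*$ and $Q_*=M_*$. Suppose that $x=M_*(P_*(x))$ and $R_*(x)\ge M_*(x)$. Then $P_*(x)\le R_*(x)\le x$, and so
$$x=M_*(P_*(x))\le M_*(x)\le R_*(x)\le x .$$
Thus $x$ is a common fixed point, and must equal $\varepsilon$. It follows that $R_*-M_*\le0$ at every fixed point of $Q_*\circ P_*$, with strict inequality above $\varepsilon$. Lemma 3 gives $\limsup g_k^M\le0$.

By continuity there is $w>\varepsilon$ with $M_*(w)>w$. For all $f$ close to 1 we have $M_*(P_*(w))>w$, and the second part of Lemma 3 gives $\limsup g_k^M<0$. The reverse Fatou lemma now yields $\limsup\Gamma^M/n<0$. ∎

*Proof of Theorem 1 when $x_*=\varepsilon$.* Every rule with a strict shape is pessimistic. Otherwise, for that shape, the minimum of $(x-\varepsilon)/((1-2\varepsilon)h(x))$ over $\{h>0\}$ would be an available generosity giving a pessimistic rule with a fixed point above $\varepsilon$. So these rules have $\varepsilon$ as their only fixed point. By Lemma 3, their rates of cooperation tend uniformly to $\varepsilon$.

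It remains to apply the cut principle to the set $\mathcal L$ of states with a lenient shape and $b>0$. For $M\in\mathcal L$ and large $n$, we have $M[y]-\varepsilon\ge\hat M(\varepsilon)-\varepsilon\ge cb$ in any relation, while $X_M-\varepsilon\le b$. By (5), $\ell_0(M,D)>0$. Hence $\kappa(M,D)=0$ and $\kappa(D,M)>0$.

The only other way into $\mathcal L$ is from a strict rule $R$ with the same generosity $b$. If $b>v-\varepsilon$, Lemma 4 gives $A(R,M)<0$ for large $n$. If $b\le v-\varepsilon$, all probabilities of helping lie in $[\varepsilon,\varepsilon+b]\subset[\varepsilon,v]$. The payoffs $u$ then differ by $O(b)$, and $R[y]-\varepsilon=o(b)$. Thus $A(R,M)\le Kb-cnb<0$. In both cases $\kappa(R,M)>0$. ∎

**The tipping point:** From now on $x_*>\varepsilon$. The shape $h_*$ is then strict, and $x_*\in(v,1-\varepsilon]$. Put $H=(1-2\varepsilon)h_*$ and $R_b=\varepsilon+bH$. Define the *margin* of $R_b$ by
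$$\mu(b)=\max_{x\in[v,1]}\big(\hat R_b(x)-x\big).$$
It is continuous and nondecreasing in $b$, and $\mu(b_*)=O(1/n)$. Hoeffding's inequality gives $\hat H\le e^{-cn}$ on $[0,v]$, so
$$\mu^+\le m(R_b)\le\mu^++e^{-cn}.\tag{9}$$

By (A1), the function $F_*(x)-x$ has a unique maximum on $[v,1]$, which is interior and nondegenerate. As $n\to\infty$ and $b\to b_*$, we have $\hat R_b\to F_*$ in $C^2$. So the maximizer $\hat x$ in the definition of $\mu$ tends to $x_*$, and
$$\mu-K(x-\hat x)^2\le\hat R_b(x)-x\le\mu-c(x-\hat x)^2\qquad(v\le x\le1).\tag{10}$$
For two such generosities $b$ and $b'$, evaluating at their respective maximizers gives
$$\mu(b')-\mu(b)=(b'-b)\big(H(x_*)+o(1)\big).\tag{11}$$

Set $\eta=n^{-1}(\log T/\sqrt n)^{1/3}$. By (3),
$$n\eta\to0,\qquad n^2\eta^{3/2}/\log T\to\infty.\tag{12}$$
The next two lemmas show that the transition from warm to cold takes place between the margins $\eta$ and $-\eta$.

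**Lemma 5.** *Suppose that the average rule of each group has the form $R_b$, with $b\to b_*$ and $\mu(b)\ge\eta$. Then $\langle|y-x_*|\rangle\to0$ and $\langle|a-x_*|\rangle\to0$.*

*Proof.* Both average rules dominate the rule $R$ of shape $h_*$ whose margin is exactly $\eta$. Let $\hat x$ be its maximizer. By (10), $\hat R(x)\ge x+\eta/2$ on $[\hat x-d,\hat x]$, where $d=c\sqrt\eta$. By monotonicity, $\hat R(x)\ge\hat x+\eta$ for $x\ge\hat x$.

Let $z_t$ be either of the sequences $a_0,y_1,a_2,\dots$ and $y_0,a_1,y_2,\dots$, and denote its noise terms by $\xi_t$. Put $w_t=(\hat x-z_t)^+$. Then $w_0=0$, because $R(1)\ge\hat R(\hat x)$. Whenever $w_t\le d$,
$$w_{t+1}\le(w_t-\eta/2-\xi_{t+1})^+ .$$
Suppose that $w$ first exceeds $d$ at time $t$, and let $s<t$ be the last time at which it was zero. Then $\sum_{i=s+1}^t(-\xi_i-\eta/2)>d$.

Take $\lambda=4\eta n^2/\Lambda^2$. For each fixed $s$, (6) shows that the exponential of $\lambda$ times this sum is a supermartingale in $t$. By the maximal inequality, the sum ever exceeds $d$ with probability at most $e^{-\lambda d}$. Summing over $s$ gives
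$$\mathbb P(z_t<\hat x-d)\le t\,e^{-cn^2\eta^{3/2}}.$$
The discounted average of this bound tends to zero by (12). The only fixed points of $F_*\circ F_*$ are $\varepsilon$ and $x_*$, so Lemma 3 completes the proof. ∎

**Lemma 6.** *Fix $c_0\in(0,1]$. Suppose that $\eta\le\nu\le1$, that $\hat x\to x_*$, and that*
$$U(x)\le x-c_0\big(\nu+(x-\hat x)^2\big)\qquad(v\le x\le1).$$
*Then, for large $n$, both $\langle\mathbf 1\{y>v\}\rangle$ and $R_b[y]-\varepsilon$ are at most $K/(T\sqrt\nu)$, for every $b$. The constant $K$ may depend on $c_0$ but not on $\nu$.*

*Proof.* Let
$$L(x)=\int_{-\infty}^x\frac{ds}{\nu+(s-\hat x)^2}.$$
Then $0\le L\le K/\sqrt\nu$, $0\le L'\le1/\nu$ and $|L''|\le\nu^{-3/2}$.

Fix $x\ge v$ and put $q=\nu+(x-\hat x)^2\le2$. On $[x-c_0q,x]$ the denominator of the integrand is at most $2q+2q^2\le6q$. Hence $L(U(x))\le L(x)-c_0/6$. By (7), the noise changes the conditional expectation of $L(y_{t+2})$ by at most $K/(n^2\nu^{3/2})$, which tends to zero by (12).

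So while $y_t>v$, the value of $L$ falls in expectation by at least $c_0/12$ every two rounds. By optional stopping, each of the sequences $y_{2t}$ and $y_{2t+1}$ reaches $[0,v]$ within $K/\sqrt\nu$ steps on average.

For $x\le v$ we have $U(x)\le U(v)\le v-c$. By (7), each later step leaves $[0,v]$ with probability at most $Ke^{-cn^2}$. Such returns contribute at most $KTe^{-cn^2}\le1/T$ to the discounted average. This proves the first bound. The second follows from
$$R_b[y]-\varepsilon\le1/T+e^{-cn}+\langle\mathbf 1\{y>v\}\rangle .\qquad∎$$

Suppose that everyone uses the rule $R_b$ with margin $-\eta$. By (9), $U\le\hat R_b+e^{-cn}$, so (10) allows us to apply Lemma 6 with $\nu=\eta$. Together with monotonicity, this gives
$$X_{R_b}=\varepsilon+o(1)\quad\text{uniformly over }\mu(b)\le-\eta .\tag{13}$$

**Barriers to leaving the tipping point:** Put
$$\Theta=\tfrac12(B-C)(x_*-\varepsilon).$$
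Order the states of shape $h_*$ by generosity. Let $Z$ be the interval of these states that runs from the last one with $\mu\le-\eta$ to the first one with $\mu\ge\Theta/(Cn)$. Let $R^\circ\in Z$ be the first state with $\mu\ge\eta$.

By (11), these objects exist for large $n$, and all states of $Z$ have $b=b_*+O(1/n)$. The part of $Z$ below $R^\circ$ has $O(\eta n^2)=o(n)$ states. On this part, and at $R^\circ$, the margin is $O(\eta)$. Lemma 5 gives $X_{R^\circ}\to x_*$.

**Lemma 7.** *Let $R\in Z$ have margin $\mu$. Let $M$ have the same generosity and a shape $h\ne h_*$ for which $M_*=F_{h,b_*}$ is pessimistic. Then, uniformly in $R$,*
$$\ell_0(R,M)\le-(B-C)(X_R-\varepsilon)+2Cn\mu^++o(1),\qquad \ell_1(R,M)\le o(1).$$

*Proof.* By (A2), $M_*(x)<x$ on $(\varepsilon,1]$. The maps $M_*\circ F_*$, $F_*\circ M_*$ and $M_*\circ M_*$ therefore have $\varepsilon$ as their only fixed point. By Lemma 3, the payoffs $u(M,R)$, $u(R,M)$ and $u(M,M)$ all tend to $(B-C)\varepsilon$. It remains to bound $\Gamma^M$ and $\Gamma^R$. Note that $g_k^S\le C(R[y]-\varepsilon)$.

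Against an all-$M$ group, $U(x)\le M_*(x)+o(1)\le x-c$ on $[v,1]$, uniformly in $k$. Lemma 6 with $\nu=1$ gives $\Gamma^M\le Kn/T=o(1)$.

Against an all-$R$ group, write $f=k/n$ and $m=m(R)=O(1/n)$. Pass to a subsequence on which $n\mu^+\to z$. By (9), also $nm\to z$. We have $U\le\hat P+m$, where $\hat P=(1-f)\hat R+f\hat M$. Since $\hat M(x)\le x-c$ on $[v,1]$, (10) gives
$$U(x)-x\le2m-c\big(f+(x-\hat x)^2\big)\qquad(v\le x\le1).$$
So there is a constant $k_0$ such that Lemma 6 applies to every $k>k_0$, with $\nu=k/n$ and a common $c_0$. These terms contribute at most
$$\sum_{k\le n}\frac{K\sqrt n}{T\sqrt k}\le\frac{2Kn}T=o(1).$$

For $k\le k_0$, put $d_*=x_*-M_*(x_*)>0$. Then $\hat R(x)-\hat M(x)\ge d_*-o(1)-K|x-\hat x|$. Substitute this into $\hat P=\hat R-f(\hat R-\hat M)$ and use (10). Completing the square gives
$$U(x)-x\le\frac{2z-kd_*+o(1)}n-c(x-\hat x)^2\qquad(v\le x\le1).\tag{14}$$

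If $kd_*>2z$, Lemma 6 with $\nu=1/n$ gives $g_k^R\le o(1)$. There are at most $2z/d_*$ other values of $k$. For each of them both average rules tend to $F_*$. The function $F_*-M_*$ equals $0$ at $\varepsilon$ and $d_*$ at $x_*$, so Lemma 3 gives $g_k^R\le Cd_*+o(1)$. Thus $\Gamma^R\le2Cz+o(1)$. ∎

Next consider mutations in generosity. Let $R<R'$ be neighboring states of shape $h_*$, with rates of cooperation $X\le X'$. Let $a$ and $y$ refer to an all-$R'$ group facing an all-$R$ group. Monotonicity and (8) give
$$X\le\langle a\rangle,\langle y\rangle\le X',\qquad |\langle a\rangle-\langle y\rangle|\le m(R')+1/T.\tag{15}$$
The definition of $A$ gives
$$2A(R,R')=(B-C)(X'-X)+(B+C)(\langle y\rangle-\langle a\rangle)+\Gamma^R+\Gamma^{R'}.\tag{16}$$
Here each $g_k$ equals $-Cn^{-2}H[y]$, evaluated in the corresponding mixed relation. In particular $\Gamma^R$ and $\Gamma^{R'}$ lie in $[-C/n,0]$.

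Define a potential $V$ on $Z$ by $V(R^\circ)=0$ and $V(R')-V(R)=-A(R,R')$.

**Lemma 8.** *Uniformly over $R\in Z$,*
$$V(R)=\tfrac12(B-C)(x_*-X_R)+Cn\mu^++o(1).$$

*Proof.* Below $R^\circ$, (9) and the second bound in (15) show that all terms of (16) other than the first are $O(1/n)$. There are $o(n)$ such steps, and the first term telescopes. Since $n\mu^+=o(1)$ on this part of $Z$, the formula follows.

Above $R^\circ$, Lemma 5 gives $X_R=x_*+o(1)$. By the first bound in (15), the first two terms of (16) together have absolute value at most $2B(X'-X)$. Their sum over all steps is therefore $o(1)$. Lemma 5 also applies to every mixed relation, so
$$\Gamma^R+\Gamma^{R'}=-\frac{2C}n\big(H(x_*)+o(1)\big).$$
Let $b^\circ$ be the generosity of $R^\circ$. There are $n^2(b-b^\circ)=O(n)$ steps from $R^\circ$ to $R_b$. Hence $V(R_b)=Cn(b-b^\circ)H(x_*)+o(1)$, which equals $Cn\mu(b)+o(1)$ by (11). ∎

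We conclude that every mutation from a state $R\in Z$ to a state $M\notin Z$ satisfies, uniformly,
$$V(R)+\kappa(R,M)\ge\Theta-o(1).\tag{17}$$
There are three cases.

1. The mutation changes generosity. Then $R$ is an endpoint of $Z$. Lemma 8 gives $V(R)=\Theta+o(1)$, using (13) at the lower endpoint and Lemma 5 at the upper one.
2. The mutation changes the shape to $h$, and $F_{h,b_*}$ is pessimistic. Use $\kappa\ge-A$ and combine Lemmas 7 and 8. The terms involving $X_R$ and $\mu$ cancel.
3. The mutation changes the shape to $h$, and $F_{h,b_*}$ is not pessimistic. By (A1) and (A2), Lemma 4 applies and gives $\kappa\ge cn$.

**Barriers to returning:** The barrier of a path of mutations is the sum of the barriers of its steps.

**Lemma 9.** *There is $\theta>0$ such that, for all large $n$, every state is joined to $R^\circ$ by a path with barrier at most $\Theta-\theta$.*

*Proof.* Steps between states of zero shape have no barrier. Lemma 7 gives $\ell_0(R^\circ,D)\le-2\Theta+o(1)$ and $\ell_1(R^\circ,D)\le o(1)$. By (4), $\kappa(D,R^\circ)=o(1)$. So every state $S$ is joined to $R^\circ$ by a path with barrier at most $\kappa(S,D)+o(1)$.

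Suppose that the lemma fails. Then there is a sequence of states $S$ whose cheapest paths have barrier at least $\Theta-o(1)$. We may assume that they have a common shape $h$ and generosities tending to some $b$. Put $S_*=F_{h,b}$.

If $S_*$ is not pessimistic, Lemma 4 gives $\ell_0(S,D)=-\ell_1(D,S)>0$. By (5), $\kappa(S,D)=0$, a contradiction.

If $S_*$ is pessimistic and $(h,b)\ne(h_*,b_*)$, its largest fixed point is below $x_*$ by (A1). Lemma 3 and (5) give $\limsup\kappa(S,D)<\Theta$, again a contradiction.

So $(h,b)=(h_*,b_*)$. We show that each of the three remaining possibilities gives a path with barrier $o(1)$.

If the margin of $S$ is at most $-\eta$, then (13) and (5) give $\kappa(S,D)=o(1)$.

If $S$ lies above $R^\circ$, descend one step at a time. For a step from $R'$ to $R$, the within-group terms are nonnegative. By (15), both $\ell_0$ and $\ell_1$ are then at least $-B(X'-X)$. The total barrier is at most $B(X_S-X_{R^\circ})$, which is $o(1)$ by Lemma 5.

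Otherwise $S$ lies in $Z$, at or below $R^\circ$, and we ascend. For a step from $R$ to $R'$, (15) gives
$$\ell_0\ge(B-C)(\langle y\rangle-X)-C|\langle a\rangle-\langle y\rangle|-C/n\ge-K/n,$$
$$\ell_1\ge(B-C)(X'-\langle a\rangle)-C|\langle a\rangle-\langle y\rangle|-C/n\ge-K/n.$$
There are $o(n)$ steps, so the total barrier is $o(1)$. ∎

**The stationary distribution:** We can now combine the two barrier estimates.

*Proof of Theorem 1 when $x_*>\varepsilon$.* Fix $n$ so large that Lemma 9 holds and the left side of (17) is always at least $\Theta-\theta/2$. Let $G\to\infty$. For any state $S$, the ratio $\pi(S)/\pi(R^\circ)$ is the expected number of visits to $S$ during one excursion from $R^\circ$ to itself. We count separately the visits before and after the excursion first leaves $Z$.

The expected number of visits to $R\in Z$ before leaving is at most its value in the chain in which all exits from $Z$ are replaced by holding. That chain is a birth–death chain. By detailed balance, Lemma 1 and (4), the value is $\exp\{-\sigma GV(R)+o(G)\}$.

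Multiplying by the exit probabilities and using (17), the excursion leaves $Z$ with probability at most $\exp\{-\sigma G(\Theta-\theta/2)+o(G)\}$.

By Lemma 9, from any state the chain reaches $R^\circ$ within a number of steps that does not depend on $G$, with probability at least $\exp\{-\sigma G(\Theta-\theta)-o(G)\}$. Its expected hitting time is therefore at most $\exp\{\sigma G(\Theta-\theta)+o(G)\}$. So the expected time that the excursion spends after first leaving $Z$ tends to zero.

Set $\mathcal E_n=\{R\in Z:V(R)\le0\}$. We have shown that $\pi(S)\to0$ for every $S\notin\mathcal E_n$, so $\pi(\mathcal E_n)\to1$.

Now let $n\to\infty$. Lemma 3 gives $X_R\le x_*+o(1)$ on $Z$. Lemma 8 then forces
$$X_R=x_*+o(1)\quad\text{and}\quad n\mu^+=o(1)\qquad\text{uniformly on }\mathcal E_n.\tag{18}$$
This proves the theorem. ∎

**Properties of the selected rule:** Let $R\in\mathcal E_n$. Then $R\to F_*$, and $m(R)=o(1/n)$ by (9) and (18).

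*Proof of Theorem 2.* (a) The judgement bias tends to
$$4\int_0^1\big(b_*h_*(x)-x\big)\,dx=\frac4{1-2\varepsilon}\int_0^1\big(F_*(x)-x\big)\,dx .$$
The interval $[0,\varepsilon]$ contributes $\varepsilon^2/2$ to the last integral. The interval $[1-\varepsilon,1]$ contributes at most $-\varepsilon^2/2$. Between them the integrand is negative except at $\varepsilon$ and $x_*$.

(b) Let the deviator belong to the first group and help at rate $x'$. Lemma 2 with $f=1/n$ gives $x'\ge R[y]-o(1)$. She changes her group's mean by at most $1/n$ in any round, so the proof of the first part of Lemma 3 still applies, with $P_*=Q_*=F_*$. Hence $R[y]=\langle y\rangle+o(1)$ and $\langle y\rangle\le x_*+o(1)$. Her payoff is at most $(B-C)x_*+o(1)$, which is the resident payoff up to $o(1)$.

(c) Apply (14) with $M=D$, $k=1$ and $z=0$. Lemma 6 gives $\langle\mathbf 1\{y>v\}\rangle\to0$ and $R[y]\to\varepsilon$. Thus $\langle a\rangle\to\varepsilon$, and Lemma 3 gives $\langle y\rangle\to\varepsilon$.

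(d) By (6) and (3), with probability tending to one all noise terms up to round $T^2$ are at most $n^{-1/2}$ in absolute value. On this event, each alternating sequence $z_t$ from the proof of Lemma 5 satisfies $z_{t+1}=F_*(z_t)+o(1)$ uniformly, except that $z_{t_0}$ is multiplied by $1-\theta$.

If $w>\varepsilon$ and $w\ne x_*$, then $F_*(w)<w$. For large $n$ the sequence therefore cannot leave $[0,w]$. It also descends through any compact interval in $(\varepsilon,1]\setminus\{x_*\}$ in a bounded number of rounds.

Choose $w>x_*$ with $(1-\theta)w<x_*$. The sequence enters $[0,w]$ in a bounded time. If $t_0$ is later than this, the shock takes it to at most $(1-\theta)w$. It then falls below $\min\{\varepsilon+\theta,v\}$ in a further bounded time, and stays there until round $T^2$. ∎
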